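# Selling Imperfect Data to a Competitor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradwohl and Tennenholtz showed that a Hotelling duopolist who knows every consumer's preferences can sell some of its records to its rival so that both firms gain and no consumer loses, and that consumer opt-in supports this sale in equilibrium. We show that both results can fail when preferences include an arbitrarily small shock that the data does not record. For every symmetric log-concave shock, we bound from below the rival's price in all opt-in equilibria in which no consumer withholds a record whose sale would benefit both her and the firms. As the shock vanishes, the bound stays strictly above the no-sharing price. With uniformly distributed consumers, transportation cost $t$, and a small shock, the price exceeds $0.92t$ instead of being near $0.5t$, and consumers lose at least $0.29t$. In this market the price bound is tight for uniform shocks. We also show that, with Gaussian or logistic shocks and a smooth log-concave density of consumers, the mass of records in any Pareto-improving sale tends to zero with the shock.

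## 1 Introduction

Consumer data is never complete. A firm may hold years of records on a customer and still not know exactly what she will want on the day she shops. Models of personalized pricing often set this uncertainty aside, expecting that a small gap in the data makes a small difference to the conclusions. That expectation matters for policy, since privacy regulation relies on consumers' consent to separate helpful uses of data from harmful ones.

Gradwohl and Tennenholtz (2023), henceforth GT, make an appealing case for consent. In their Hotelling model, one firm knows every consumer's location and may sell a set of these records to an uninformed competitor. The sale that the firms like best hurts consumers. There is, however, a smaller sale that raises both firms' profits and hurts no one, and it arises in equilibrium when records may be sold only with the consumer's permission. How far do these results extend? Do they hold when the seller's data is only almost perfect?

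In this paper we add to their model a taste shock of size $\sigma$ that neither firm observes, and we let $\sigma$ tend to zero. The shock may have any symmetric log-concave density. As in GT, the market is covered and a mechanism sells a set of records.

Our main result, Proposition 3, is a lower bound on the data-buyer's uniform price under opt-in. We consider equilibria in which no consumer withholds a record whose sale would strictly benefit both her and the firms. At $\sigma=0$, the Pareto-improving equilibrium of GT has this property. For small $\sigma>0$, no such equilibrium is Pareto-improving, and the price in each is bounded away from the no-sharing price. When consumers are uniformly distributed, the no-sharing price tends to $t/2$, whereas the bound tends to
$$\frac{10+4\sqrt2}{17}\,t\approx 0.921\,t .$$
Every such equilibrium then costs consumers at least $0.29t$, whereas the GT mechanism gains them $t/64$. For uniform shocks we construct equilibria that attain the price bound in the limit.

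One might hope that a regulator could do better by choosing the records directly. Proposition 2 limits this hope. If the density of consumers is smooth and log-concave and the shock is Gaussian or logistic, then every Pareto-improving sale involves a vanishing mass of records. Some condition on the tails is needed: when the shock has bounded support and a density bounded away from zero there, the gains found by GT remain available to such a regulator.

Both negative results come from the effect of a sale on the buyer's marginal revenue. With perfect data, the buyer's price is held down by a single marginal consumer, who is indifferent about having her record sold. With imperfect data, it is held down by consumers who would get a discount if their records were sold. Selling those records raises the price for everyone else. Under opt-in, the higher price leads more consumers to consent, which raises it again.

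**Organization of the paper.** After discussing related work, we describe the model in Section 2. Sections 3 and 4 derive prices for unshared and shared consumers. Section 5 studies Pareto-improving sales, Section 6 studies opt-in, and Section 7 concludes.

**Related literature.** The closest paper is GT, from which we take the model and the distinction between the direct and indirect effects of sharing. Choe, Cong and Wang (2024) also show that a data-rich firm can raise its rival's uniform price by sharing data. Gradwohl and Tennenholtz (2022) study Pareto-improving sharing when both firms hold data. Imperfect targeting has been studied by Chen, Narasimhan and Zhang (2001) and Liu and Serfes (2004), among others. Our question is whether Pareto-improving sale and its implementation by consent survive a vanishing imperfection.

The logic of our opt-in result is that of unraveling (Grossman, 1981; Milgrom, 1981). Rhodes and Zhou (2025) show that consumers who share data often harm other consumers through firms' reactions. Ali, Lewis and Vasserman (2023) observe that unraveling is not inevitable under personalized pricing. With a monopolist and all-or-nothing disclosure they find a continuum of equilibria, including one at the no-disclosure price. We show that, in the sale of data to a competitor, a small shock eliminates the equilibria with prices near the no-sharing price, and we bound how far the price must move.

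Two other ingredients have precedents. That separating out a price-sensitive group raises the price for the rest goes back to Robinson (1933). Gabaix et al. (2016) use extreme value theory to relate markups to the tails of taste shocks, and our tail condition is the von Mises condition from that theory.

## 2 The Model

A unit mass of consumers is distributed on $[0,1]$ with a continuous, strictly positive density $f$. The data-buyer, firm $A$, is located at $0$, and the data-holder, firm $B$, at $1$. Costs are zero and prices are nonnegative. A consumer located at $\theta$ obtains
$$v-t\theta-p_A\ \text{ from } A,\qquad\quad v-t(1-\theta)-\sigma\eta-p_B\ \text{ from } B .$$
The shock $\eta$ is independent of $\theta$, and has a symmetric log-concave density $h$ with distribution function $H$. The consumer learns it just before she buys, and neither firm observes it. GT study the case $\sigma=0$.

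The market is covered, in that every consumer buys from one of the firms. Accordingly, we assume $v>2t$ and restrict $A$'s uniform price to $[0,v-t]$, the range in which every consumer finds it acceptable.

Firm $B$ knows every consumer's location, and firm $A$ initially knows none. It is convenient to index consumers by $x=t(1-2\theta)\in[-t,t]$, their recorded preference for $A$. Let $G$ be the distribution of $x$, let $g$ be its density, and let $S(q)=G(\{x>q\})$. The timing is as follows.

1. Firm $B$ sells $A$ the records of a measurable set $T$ of consumers, for a lump-sum payment.
2. Firm $A$ posts a uniform price, which applies to consumers outside $T$.
3. A consumer arrives, and the firms that hold her record simultaneously offer personalized prices.
4. The consumer learns $\eta$ and chooses a firm.

We consider pure subgame perfect equilibria. An *outcome* is a pair $(T,q)$ in which $q$ is an equilibrium uniform price after the sale of $T$. Relative to a no-sharing equilibrium, an outcome *harms no consumer* if the expected utility of every $x$ is weakly higher. It is *Pareto-improving* if, in addition, some payment leaves both firms weakly better off, and either a firm's profit or total consumer welfare strictly increases.

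Throughout, $f,h,t$ and $v$ are fixed, $\sigma>0$ is small, and $o(1)$ refers to the limit $\sigma\to0$.

## 3 No Data-Sharing

Let $(-b,b)$ be the interior of the support of $h$, where $b\le\infty$. On this interval define
$$m(u)=\frac{H(u)}{h(u)},\qquad W(u)=u+m(u),\qquad\text{and let } K=\lim_{u\uparrow b}W(u)\le\infty .$$
A log-concave density has log-concave distribution and survival functions (Bagnoli and Bergstrom, 2005), so $m$ is nondecreasing. Also, $h$ is nondecreasing on $(-b,0]$, $\mathbb E|\eta|<\infty$, and $uh(u)\to0$ as $|u|\to\infty$. If $b<\infty$, then $m(u)\le u+b$ for $u<0$. Hence $W$ is an increasing homeomorphism from $(-b,b)$ onto $(-b,K)$.

**Lemma 1.** *Suppose $A$'s price to consumer $x$ is $q$, and $B$ best-responds.*

1. *Firm $A$ sells with probability $D((q-x)/\sigma)$. Here $D$ is continuous, nonincreasing, and independent of $\sigma$, with $D(-\infty)=1$ and $D(\infty)=0$.*
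2. *Firm $B$'s expected profit is nondecreasing in $q$, and equals $(q-x)^++o(1)$ uniformly in $q$ and $x$.*
3. *The consumer's expected utility is strictly decreasing in $q$.*

**Proof.** Let $w=(q-x)/\sigma$. The consumer buys from $B$ when $\eta<u:=w-p_B/\sigma$. So $B$ earns $\sigma(w-u)H(u)$, whose derivative in $u$ on $(-b,b)$ is $\sigma h(u)(w-W(u))$.

If $-b<w<K$, the optimum is $u(w)=W^{-1}(w)$, with $p_B=\sigma m(u(w))$. If $w\ge K$, it is $u(w)=b$, with $p_B=\sigma(w-b)$. If $w\le-b$, then $B$ cannot sell, and we put $u(w)=-b$. Bullet 1 holds with $D(w)=1-H(u(w))$.

A higher $q$ weakly raises $B$'s demand at every price. Its profit is at most $\mathbb E(q-x-\sigma\eta)^+$, and at least $(q-x-\sigma k)^+H(k)$ for every $k$. This gives bullet 2.

Finally, both prices are nondecreasing in $q$. While $w<K$ the consumer pays $q$ with positive probability, and once $w\geq K$ she pays $\sigma(w-b)$. This gives bullet 3. ∎

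Write $d(y)=D(y/\sigma)$. Firm $A$'s revenue from consumer $x$, and its revenue from all consumers outside $T$, are
$$R_x(q)=q\,d(q-x),\qquad V_T(q)=\int_{T^c}R_x(q)\,dG(x).$$
The uniform price does not affect profits from $T$, so $(T,q)$ is an outcome exactly when $q$ maximizes $V_T$. Since $d\to\mathbf 1_{\{y<0\}}$ in $L^1$ on bounded intervals,
$$V_T(q)=q\,G(\{x>q\}\setminus T)+o(1)\quad\text{uniformly in } T \text{ and } q. \tag{1}$$
In particular, no-sharing prices approach the set $P_A=\arg\max_q qS(q)\subset(0,t)$. Let $p_0=\max P_A$.

**Example 1.** With uniformly distributed consumers, $P_A=\{t/2\}$. Without sharing, the allocation and profits converge to those at $\sigma=0$, and the shock contributes at most $\sigma\mathbb E|\eta|$ to surplus. Joint profits therefore tend to $11t/16$ and consumer welfare to $v-t$, the values in GT.

## 4 The Direct Effect of Data-Sharing

We next consider a consumer whose record is held by both firms.

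**Lemma 2.** *The pricing game for a shared consumer $x$ has a unique pure equilibrium. Denote $A$'s price in it by $\varphi(x)$. Uniformly in $x$, we have $\varphi(x)=x^++o(1)$, and joint profit is $|x|+o(1)$. For each $\delta>0$, firm $A$ sells with probability $1-o(1)$ uniformly over $x\ge\delta$.*

**Proof.** Let $u=(p_A-p_B-x)/\sigma$. By the proof of Lemma 1 and symmetry, an equilibrium in which both firms sell is characterized by
$$p_A=\sigma m(-u),\qquad p_B=\sigma m(u),\qquad x/\sigma=m(-u)-m(u)-u. \tag{2}$$
The last expression decreases continuously and strictly from $K$ to $-K$. So (2) has one solution if $|x|<K\sigma$, and none otherwise.

In an equilibrium in which $B$ never sells, it must be unable to sell at any positive price, so $p_A\le x-\sigma b$. Firm $A$'s optimality requires $p_A=p_B+x-\sigma b$. Hence $p_B=0$ and $p_A=x-\sigma b$, and this is an equilibrium exactly when $x\ge K\sigma$. The case in which $A$ never sells is symmetric.

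For the limits, take $x\ge0$. Then $u\le0$, $p_B\le\sigma m(0)$, and $\varphi(x)=x+p_B+\sigma u$. We claim that $\sigma u\to0$ uniformly. This is clear if $b<\infty$. If $b=\infty$, it holds because $\sigma m(|u|)=\varphi(x)$ is bounded while $m(y)/y\to\infty$ as $y\to\infty$.

If $x\ge\delta$, then either $u=-b$ or $m(|u|)=\varphi(x)/\sigma\to\infty$. Thus $A$'s sale probability $H(|u|)$ tends to $1$. The claim about joint profit follows, and the case $x\le0$ is symmetric. ∎

Since $B$ best-responds to $\varphi(x)$, sharing a record has the same effect as replacing the uniform price by $\varphi(x)$. By Lemma 1, **consumer $x$ gains from being shared if $\varphi(x)$ is below the uniform price, and loses if it is above**.

Let $j_x(q)$ be the joint profit from $x$ when $A$ charges $q$ and $B$ best-responds. Lemmas 1 and 2 give, uniformly,
$$j_x(q)=q\,d(q-x)+(q-x)^++o(1),\qquad j_x(\varphi(x))=|x|+o(1). \tag{3}$$
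Total joint profit is
$$\Pi(T,q)=\int_T j_x(\varphi(x))\,dG+\int_{T^c}j_x(q)\,dG .$$
For $x<q$, the direct effect of sharing on joint profit tends to $2x^+-q$. This explains the Pareto-improving mechanism of GT, which in our notation sells $[p_0/2,p_0]$ and keeps the price at $p_0$.

## 5 Pareto-Improving Data-Sharing

We first note that this mechanism survives when the shock has a sharp edge.

**Proposition 1.** *Suppose $b<\infty$ and $h$ is bounded away from zero on $(-b,b)$. Let $p$ be a no-sharing price. For small $\sigma$, the pair $([p/2,\,p-K\sigma],\,p)$ is a Pareto-improving outcome. It raises joint profit by $\int_{p/2}^{p}(2x-p)\,dG+o(1)$.*

**Proof.** Here $K<\infty$. At price $p$, firm $A$ sells nothing to $T=[p/2,p-K\sigma]$. Hence $V_T(p)=V_\emptyset(p)$ while $V_T\le V_\emptyset$, so $p$ remains optimal. Each $x\in T$ gains, since $\varphi(x)=x-\sigma b<p$. The profit gain follows from (3), and is positive for small $\sigma$. ∎

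For the most common models of taste shocks the conclusion is reversed. Say that $h$ has *smooth tails* if it is positive and continuously differentiable on $\mathbb R$, and $m'(u)\to0$ as $u\to-\infty$. This holds for the logistic distribution, where $m(u)=1+e^u$. It also holds for the Gaussian, where $m'(u)=1+um(u)$ and $m(u)\sim1/|u|$.

**Proposition 2.** *Suppose $f$ is continuously differentiable and log-concave, and $h$ has smooth tails. Let $p$ be a no-sharing price. Then, uniformly over outcomes $(T,q)$ that harm no consumer,*
$$\Pi(T,q)\le\Pi(\emptyset,p)-\tfrac34\,p_0\,G(T)+o(1).$$
*In particular, in Pareto-improving outcomes both the mass of records sold and the gain in joint profit tend to zero.*

The idea is that every consumer now buys from $A$ with some probability, and so affects $A$'s marginal revenue. Selling the profitable records pushes the uniform price up. To hold it down, the firms must also sell records of consumers who prefer $B$, and these lose more than the others gain. Both pressures on the price vanish with $\sigma$, but their ratio does not.

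**Proof.** Consider any sequence of such outcomes with $\sigma\to0$.

*Step 1: Prices.* The function $qS(q)$ is strictly log-concave on $(0,t)$, so $P_A=\{p_0\}$ and $p\to p_0$. Since no consumer is harmed,
$$T\subseteq\{\varphi\le p\}\subseteq\{x\le p_0+o(1)\}.$$
Some consumers are therefore unshared, and so $q\le p$. By (1), $V_T(p_0)\to p_0S(p_0)$ and $V_T(q)\le qS(q)+o(1)$. Hence $q\to p_0$.

Let $\kappa=2g(p_0)+p_0g'(p_0)$. We claim that $\kappa>g(p_0)$. This is clear if $g'(p_0)\ge0$. Otherwise, log-concavity gives $g(x)\le g(p_0)\exp\big((x-p_0)g'(p_0)/g(p_0)\big)$. Integrating over $[p_0,t]$ yields $p_0g(p_0)=S(p_0)<g(p_0)^2/|g'(p_0)|$, which proves the claim.

*Step 2: Tails.* Here $b=K=\infty$. With $u=u(w)$, we have $D(w)=H(-u)$ and $D'(w)=-h(u)/(1+m'(u))$. Therefore
$$D(w)/|D'(w)|=m(-u)\,(1+m'(u)). \tag{4}$$
Let $\psi=-h'/h$, an odd function, so that $m'=1+m\psi$. As $u\to\infty$, the condition $m'(-u)\to0$ says that $m(-u)\psi(u)\to1$. The right side of (4) is then
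$$2m(-u)+m(u)\,m(-u)\psi(u)\sim m(u)\sim w.$$
Thus $w|D'(w)|/D(w)\to1$ as $w\to\infty$. In particular $wD'(w)\to0$. The latter also holds as $w\to-\infty$, where $|wD'(w)|\le|u|h(u)$.

Define $s>0$ by $\sigma m(s)=p$, and let $\ell=\sigma m(-s)$. Then $s\to\infty$, $\sigma s\to0$, $\ell\to0$, and $\sigma W(s)\to p_0$. Moreover,
$$D(W(s))=H(-s)=m(-s)H(s)/m(s)\sim\ell/p_0 .$$
Integrating $D'/D=-(1+o(1))/w$ from $W(s)$ to $y/\sigma$ gives $d(y)\sim\ell/y$, and hence $d'(y)\sim-\ell/y^2$. Both hold uniformly on compact subsets of $(0,\infty)$.

Fix $\delta\in(0,p_0)$. Uniformly over $x\le p_0-\delta$ and $r\in[q,p]$, we obtain
$$R_x'(r)=d(r-x)+r\,d'(r-x)=-\ell\left(\frac{x}{(p_0-x)^2}+o(1)\right). \tag{5}$$

*Step 3: Firm $A$'s incentives.* Let $Q(r)=\int d(r-x)\,dG$, and let $r\to p_0$. The function $-d'$ is a probability density that concentrates at $0$, so $Q'(r)\to-g(p_0)$. Integrating $Q'$ by parts and differentiating gives
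$$Q''(r)=d'(r+t)g(-t)-d'(r-t)g(t)+\int_{-t}^{t}d'(r-x)g'(x)\,dx\ \longrightarrow\ -g'(p_0).$$
The boundary terms vanish because $wD'(w)\to0$. Hence $V_\emptyset''\to-\kappa$ uniformly on $[q,p]$.

Let $\Delta(x)$ be the average of $R_x'(r)$ over $r\in[q,p]$, or $R'_x(p)$ if $q=p$. We claim that
$$\int_T\Delta\,dG\ \ge\ (\kappa+o(1))\,\frac{p-q}{2}. \tag{6}$$
If $q=p$, then $V_T'(p)=V_\emptyset'(p)=0$, and both sides are zero. If $q<p$, the inequality $V_T(q)\ge V_T(p)$ reads $(p-q)\int_T\Delta\,dG\ge V_\emptyset(p)-V_\emptyset(q)$. The right side equals $(\kappa+o(1))(p-q)^2/2$.

*Step 4: Consumers near the margin.* By (2), $\varphi(x)\le p$ exactly when $x\le x^*:=p-\sigma W(-s)$. Note that $x^*\to p_0$. Suppose that $x\in T$, $x>p_0-\delta$, $r\in[q,p]$, and $R_x'(r)>0$. We claim that
$$x\ge x^*-(p-r)-o(\ell). \tag{7}$$
It suffices to prove this along an arbitrary sequence of such pairs $(x,r)$, which makes the error uniform. Let $u=u((r-x)/\sigma)$, so that $x=r-\sigma W(u)$. If $u\le-s$ the claim is immediate, so assume $u>-s$.

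By (4), $R_x'(r)>0$ means that $\sigma m(-u)(1+m'(u))>r$. Along a subsequence with $u$ bounded, the left side would tend to $0$. Along one with $u\to\infty$, it would be asymptotic to $r-x\le\delta+o(1)$. Neither is possible, so $u\to-\infty$. Hence $m'=o(1)$ on $[-s,u]$, and $m(-u)\ge(1-o(1))\,m(s)$.

Let $I=\int_{-s}^{u}dy/m(y)=\log\big(H(u)/H(-s)\big)$. Since $m'=o(1)$, we have $\log\big(m(u)/m(-s)\big)=o(1)\,I$. Therefore
$$1-o(1)\ \le\ \frac{m(-u)}{m(s)}=\frac{H(-u)}{H(s)}\cdot\frac{m(u)}{m(-s)}\cdot\frac{H(-s)}{H(u)}\ \le\ e^{-(1-o(1))I}.$$
It follows that $I\to0$, that $m(u)\sim m(-s)$, and that $u+s\le I\,m(u)=o(m(-s))$. Thus $\sigma W(u)-\sigma W(-s)=o(\ell)$, which proves (7).

Since $R_x'\le1$, averaging (7) over $r$ gives
$$\int_{T\cap\{x>p_0-\delta\}}\Delta\,dG\ \le\ (g(p_0)+o(1))\,\frac{p-q}{2}+o(\ell).$$
Subtract this from (6), and use $\kappa>g(p_0)$ and (5). The result is
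$$\int_{T\cap\{x\le p_0-\delta\}}\frac{x}{(p_0-x)^2}\,dG\ \le\ o(1). \tag{8}$$

*Step 5: Profits.* By (3) and Step 1,
$$\Pi(T,q)-\Pi(\emptyset,p)=\int_T(2x^+-p_0)\,dG+o(1).$$
For every $y<1$,
$$2y^+-1\ \le\ \frac{y}{(1-y)^2}-\frac34 .$$
For $y\le0$ this is the inequality $|y|/(1+|y|)^2\le1/4$. For $y>0$ it follows from $y/(1-y)^2\ge y+2y^2\ge2y-1/8$.

Apply this inequality with $y=x/p_0$ on $T\cap\{x\le p_0-\delta\}$, and use (8). The rest of $T$ has mass $O(\delta)+o(1)$. The change in joint profit is thus at most $-\frac34p_0G(T)+O(\delta)+o(1)$, and $\delta$ was arbitrary. ∎

**Example 2.** With uniformly distributed consumers and $\sigma=0$, the GT mechanism sells one eighth of the records and raises joint profit by $t/32$. With a small Gaussian or logistic shock, any sale of one eighth of the records that harms no consumer lowers joint profit by at least $3t/64-o(1)$.

**Remark 1.** Proposition 2 concerns the exact Pareto criterion. In its setting, a regulator who imposed the sale of $[p_0/2,p_0]$ would raise the uniform price by at most $o(1)$, by (1). We show next that the harm does not stay small when consent determines which records may be sold.

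## 6 Consumer Opt-In

### 6.1 The Extended Model

We now add a first stage in which each consumer, knowing $x$, decides whether her record may be sold. Let $C$ be the set of consumers who opt in.

**Definition 1.** An *opt-in equilibrium* is a measurable set $C$ and an outcome $(T,p)$ with $T\subseteq C$, such that:

1. $(T,p)$ maximizes joint profit among outcomes that sell only records in $C$.
2. No consumer in $T$ would be strictly better off unshared, at uniform price $p$.
3. There is no consumer outside $C$ for whom being shared, at uniform price $p$, would strictly raise both her expected utility and the joint profit earned from her.

Bullet 1 is the efficient bargaining assumed by GT. Bullets 2 and 3 are incentive constraints for a consumer who is too small to move the uniform price.

This differs from the threat-free Nash equilibrium of GT, most importantly in bullet 3. Because one record has measure zero, their concept allows firms to ignore a newly offered record even when selling it is strictly profitable. It therefore admits, for example, an equilibrium in which nobody opts in. Bullet 3 excludes such missed trades, and our lower bound relies on it.

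At $\sigma=0$, the Pareto-improving equilibrium of GT, with $C=T=[p_0/2,p_0]$ and price $p_0$, satisfies Definition 1. Bullets 1 and 2 are shown in the proof of their Proposition 4. Bullet 3 holds because consumers above $p_0$ lose from being shared, while firms lose from sharing consumers below $p_0/2$.

### 6.2 A Lower Bound on Equilibrium Prices

Call a price $p>0$ *slack* if
$$pS(p)>q\,\big(S(p)+S(q)-S(p/2)\big)\qquad\text{for all }q\in[0,p/2].$$
In words, after buying the records in $[p/2,p]$ in the model without shocks, $A$ strictly prefers $p$ to every lower price.

Every $p\in P_A$ is slack, because the right side is zero at $q=0$ and is below $qS(q)$ otherwise. The set of slack prices is open and does not contain $t$. Let $\bar p$ be the smallest price above $p_0$ that is not slack. Then $p_0<\bar p\le t$, and $\bar p$ does not depend on the shock.

**Proposition 3.** *For every $f$, every symmetric log-concave $h$, and every $\varepsilon>0$, there is $\sigma_0>0$ such that for $0<\sigma<\sigma_0$, every opt-in equilibrium has uniform price above $\bar p-\varepsilon$. In particular, for small $\sigma>0$ no opt-in equilibrium is Pareto-improving.*

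The proof considers the sale of all mutually beneficial records. The consumers who remain barely react to a small change in $A$'s price. So $A$ raises it, and both firms gain.

**Proof.** Suppose that along a sequence $\sigma\to0$ there are equilibria $(C,T,p)$ with $p\to p^*<\bar p$.

*Step 1: The limit price is slack.* By bullet 2, $T\subseteq\{\varphi\le p\}\subseteq\{x\le p^*+o(1)\}$. If $p^*<p_0$, then (1) gives $V_T(p_0)\to p_0S(p_0)$ and $V_T(p)\le p^*S(p^*)+o(1)$, so $p^*\in P_A$. Otherwise $p^*\in[p_0,\bar p)$. In both cases $p^*$ is slack and $0<p^*<t$.

*Step 2: A feasible sale.* Let
$$\Gamma=\{x:\ \varphi(x)<p\ \text{ and }\ j_x(\varphi(x))>j_x(p)\}.$$
By bullet 3, $\Gamma\subseteq C$. Every $x\in T\setminus\Gamma$ has $\varphi(x)\le p$, and hence $j_x(\varphi(x))\le j_x(p)$. Therefore
$$\Pi(\Gamma,p)\ge\Pi(T,p). \tag{9}$$
By Lemma 2 and (3),
$$\Gamma\text{ differs from }[p^*/2,\,p^*]\text{ by a set of mass }o(1). \tag{10}$$

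*Step 3: The remaining consumers near the margin are almost sure to buy from $A$.* We claim that, uniformly over $x\ge2p^*/3$ with $x\notin\Gamma$,
$$d(p-x)\ge1-o(1). \tag{11}$$
If $\varphi(x)\ge p$, then $d(p-x)\ge d(\varphi(x)-x)=1-o(1)$ by Lemma 2. Otherwise $j_x(\varphi(x))\le j_x(p)$, so (3) gives
$$p\,d(p-x)\ \ge\ x-(p-x)^+-o(1).$$
If $x\ge p$, this proves (11). If $x<p$, the right side is at least $p^*/3-o(1)$. Since $D(\infty)=0$, this forces $p-x=O(\sigma)$. The right side is then $p-o(1)$, and (11) follows again.

Let $a$ be the infimum of the consumers covered by (11). Since $d$ is continuous, we can choose for each $\sigma$ a number $\xi\in(0,\sigma)$ such that $d(p+\xi-a)\ge1-o(1)$. This is the step that fails without the shock, when $d$ jumps from $1$ to $0$.

*Step 4: After buying $\Gamma$, firm $A$ raises its price.* Let $Q(q)=\int_{\Gamma^c}d(q-x)\,dG$ and $\bar g=\max g$. Every consumer outside $\Gamma$ has $x<2p^*/3$ or $x\ge a$. For $3p^*/4\le q<q'\le p+\xi$, integrating over these two half-lines gives
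$$Q(q)-Q(q')\ \le\ \bar g\int_q^{q'}\Big(d\big(r-\tfrac23p^*\big)+1-d(r-a)\Big)\,dr\ =\ o(1)\,(q'-q).$$
Also $Q(q')\ge S(p^*)-o(1)$, by (10). Consequently
$$V_\Gamma(q')-V_\Gamma(q)=(q'-q)\,Q(q')-q\,\big(Q(q)-Q(q')\big)>0 .$$
So $V_\Gamma$ is strictly increasing on $[3p^*/4,\ p+\xi]$.

By (1) and (10), $V_\Gamma(q)$ converges uniformly to $q\,G(\{x>q\}\setminus[p^*/2,p^*])$. Since $p^*$ is slack, the maximum of this limit on $[0,3p^*/4]$ is strictly below its value at $p^*$. Hence, for small $\sigma$, any maximizer $p'$ of $V_\Gamma$ satisfies $p'>p$ and $V_\Gamma(p')>V_\Gamma(p)$.

With $\Gamma$ sold, moving from $p$ to $p'$ strictly raises $A$'s profit. By Lemma 1, it weakly raises $B$'s. Together with (9), this gives $\Pi(\Gamma,p')>\Pi(T,p)$. But $(\Gamma,p')$ is an outcome with $\Gamma\subseteq C$, contradicting bullet 1.

For the last claim, consumers with $x>\bar p$ face either $p$ or $\varphi(x)$. Both are at least $\bar p-o(1)$, whereas no-sharing prices are at most $p_0+o(1)$. ∎

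**Example 3.** Let consumers be uniformly distributed and let $t=1$. A price $p\in[1/2,1)$ is slack when $p(1-p)>q(1-p/2-q)$ for all $q\in[0,p/2]$. This holds for $p\le2/3$. For larger $p$ it reduces to $p(1-p)>(1-p/2)^2/4$, or $17p^2-20p+4<0$. For general $t$, then,
$$\bar p=\frac{10+4\sqrt2}{17}\,t\ >\ 0.92\,t .$$

### 6.3 Consumer Welfare and Tightness

Some consumers receive discounts in these equilibria, but in the uniform market the discounts fall far short of compensating for the higher uniform price.

**Corollary 1.** *Let consumers be uniformly distributed, and let $h$ be symmetric and log-concave. For small $\sigma>0$, consumer welfare in every opt-in equilibrium is at least $0.29t$ below its no-sharing level.*

**Proof.** Let $t=1$, and take equilibria with $\sigma\to0$ and $p\to p^*$. By Proposition 3, $p^*>0.9$. We claim that $C$ contains all but mass $o(1)$ of $[1/2,\,0.9]$. If $p^*\le1$, this follows from bullet 3 and (10), whose derivation did not use slackness. If $p^*>1$, then $V_T(1/2)\le V_T(p)\to0$, and the claim follows from (1).

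Fix $k\in(1/2,\,0.9)$, and suppose the firms sell $C\cap[1/2,k]$. By (1), twice $A$'s revenue from the uniform price converges to $q(3/2-k-q)$ on $[0,1/2]$, to $q(1-k)$ on $[1/2,k]$, and to $q(1-q)^+$ above $k$. Since $k(1-k)>(3/2-k)^2/4$, the price converges to $k$. By (3), joint profit converges to
$$\frac12\left(\int_{-1}^{1/2}(k-x)\,dx+\int_{1/2}^{k}x\,dx+k(1-k)\right)=\frac{10k-2k^2+1}{8}.$$
Letting $k\uparrow0.9$, bullet 1 implies that equilibrium joint profit is at least $1.0475-o(1)$. Total surplus is at most $v-1/4+\sigma\mathbb E|\eta|$. So consumer welfare is at most $v-1.2975+o(1)$, compared with $v-1+o(1)$ without sharing. ∎

The price bound of Proposition 3 cannot be improved in this market.

**Proposition 4.** *Let consumers be uniformly distributed, and let $\eta$ be uniform on $[-1,1]$. For every small $\sigma>0$ there is an opt-in equilibrium with uniform price $\bar p+o(1)$.*

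The proof is in the Appendix. Note that Proposition 1 also applies here. A Pareto-improving sale with nearly all the gains of the GT mechanism exists, and yet no opt-in equilibrium comes close to it.

**Remark 2.** We do not prove that opt-in equilibria exist for every $f$ and $h$. They do exist for every $f$ and small $\sigma$ when $h$ is as in Proposition 1 and $(v-t)\,G([-t,0])>2t$. To see this, let everyone opt in. Outcomes with price at most $t+K\sigma$ yield joint profit at most $2t+o(1)$. A higher price is optimal for $A$ exactly when $V_T\equiv0$, that is, when $T$ contains almost all of $(-K\sigma,t]$. The best such outcome is $T=(-K\sigma,t]$ with price $v-t$. Its joint profit exceeds $2t$ in the limit, and it satisfies all three bullets.

## 7 Conclusion

We asked whether Pareto-improving data-sale, and its implementation by opt-in, extend to a data-holder who knows consumers' preferences almost perfectly. Under Gaussian or logistic shocks and a smooth log-concave density of consumers, Pareto-improving sales of records shrink to nothing. Under every small symmetric log-concave shock, opt-in fails to implement a Pareto improvement, as long as consumers do not withhold mutually beneficial records. In the uniform market, the resulting loss to consumers is at least $0.29t$, however small the shock.

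## Appendix: Proof of Proposition 4

Let $t=1$, and double all masses and profits so that the density is $1$. Put $e=4\sigma$, and index consumers by $a=x-\sigma$, whose largest value is $\tau=1-\sigma$. Here $m(u)=u+1$ and $K=3$. For uniform price $r$ and $y=r-a$, the proof of Lemma 1 gives the following.

| | $R_a(r)$ | $R_a'(r)$ | $j_a(r)$ |
|---|---|---|---|
| $y<0$ | $r$ | $1$ | $r$ |
| $0<y<e$ | $r(1-y/e)$ | $-(r-e+y)/e$ | $a-y(r-e-y/2)/e$ |
| $y>e$ | $0$ | $0$ | $r-a-e/2$ |

By the proof of Lemma 2, a shared consumer with $a\ge e/2$ buys from $A$ at price $a$. By (3), sharing a consumer with $a<e/2$ is unprofitable at the prices below. So for $p\in[0.9,0.95]$ and small $e$, the mutually beneficial records are $\Gamma=(c,p)$, where $c=p/2-e/4$.

**The construction.** Let $C=(c,p]$ and $T=(c,\,p-z)$, where $z\in(0,e)$ is the unique solution of
$$\tau-p=\int_0^z\frac{p-e+y}{e}\,dy .$$
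This equation says that $V_T'(p)=0$, and $z$ is continuous in $p$.

On $[0,c]$ we have $V_T(q)=q(L-q)$, where $L=\tau-p+z+c+e/2$. This is maximized at $q^*=L/2\in[0.26,0.28]$. The difference $V_T(p)-V_T(q^*)$ is continuous in $p$, and converges uniformly to $p(1-p)-(1-p/2)^2/4$. On $[0.9,0.95]$ this limit vanishes only at $\bar p$, where it changes sign. We can therefore choose $p=\bar p+o(1)$ such that $V_T(p)=V_T(q^*)$.

The pair $(T,p)$ is an outcome. On $[c+e,\tau]$, demand is concave and nonincreasing, so $V_T$ is concave with its maximum at $p$. On $[c,c+e]$ revenue is at most $V_T(p)/2+o(1)$, and above $\tau$ it is $O(e)$.

Bullets 2 and 3 hold because $T\subseteq\Gamma\subseteq C$. For bullet 1, let $(T',r)$ be any outcome with $T'\subseteq C$. Consumers in $[q^*,c]$ are unshared, so $V_{T'}(r)\geq V_{T'}(q^*)$ is bounded away from zero. Hence $0<r<\tau$, and
$$V_{T'}'(r)=\int_{a\notin T'}R_a'(r)\,da=0. \tag{12}$$

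**Prices above $p$ are impossible.** Let
$$\mu=\frac{e\,\big(p(1-z/e)-q^*\big)}{p-e+z},$$
which is positive and $O(e)$, since $z/e\to(1-\bar p)/\bar p<0.1$. For $r\in[p,\tau]$, define
$$\Lambda(r)=-\int_{a\le c}R_a(q^*)\,da+\int_{a>c}\big(R_a(r)-q^*+\mu R_a'(r)\big)^+\,da .$$
By (12), $V_{T'}(r)-V_{T'}(q^*)\le\Lambda(r)$ whenever $r\ge p$.

At $r=p$, the choice of $\mu$ makes the expression in parentheses positive exactly for $a>p-z$. Thus
$$\Lambda(p)=V_T(p)-V_T(q^*)+\mu V_T'(p)=0.$$
From the table,
$$\Lambda(r)=\text{const}+(\tau-r)(r-q^*+\mu)+\int_0^e\Big(r\big(1-\tfrac ye\big)-q^*-\tfrac{\mu}{e}(r-e+y)\Big)^+dy .$$
The middle term has derivative $\tau-2r+q^*-\mu<-1/2$, and the last term is $O(e)$-Lipschitz in $r$. Hence $\Lambda(r)<0$ for $r>p$, and $A$ would strictly prefer $q^*$ to $r$. We conclude that $r\le p$.

**Prices up to $p$ are no more profitable.** Let $\lambda=z(p-e-z/2)/(p-e+z)\in(0,e)$, and define
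$$\Psi(r)=\int_{a\notin C}\big(j_a(r)-\lambda R_a'(r)\big)\,da+\int_C\max\big\{a,\ j_a(r)-\lambda R_a'(r)\big\}\,da .$$
By (12), $\Pi(T',r)\le\Psi(r)$.

Suppose first that $r\in[c+e,p]$. For $a\in C$ with $y<0$ or $y>e$, the maximum equals $a$. For $0<y<e$, it equals $a+\chi(r,y)^+$, where
$$\chi(r,y)=\frac{\lambda(r-e+y)-y(r-e-y/2)}{e}.$$
The function $\chi(p,\cdot)$ is decreasing and vanishes at $z$. So at $r=p$ the maximum selects exactly the set $T$ for sharing, and $\Psi(p)=\Pi(T,p)$. Moreover,
$$\Psi(r)=\text{const}+(\tau-p)\,r+\int_{a\le c}\big(r-a-\tfrac e2\big)\,da+\int_0^e\chi(r,y)^+\,dy .$$
The two middle terms have total slope above $1$, and the last is $O(e)$-Lipschitz in $r$. Hence $\Psi$ is increasing, and $\Pi(T',r)\le\Psi(p)=\Pi(T,p)$.

Suppose finally that $r<c+e$, so that $r\le p/2+o(1)$. By (3), consumers with $a\ge0$ yield no more joint profit under $(T',r)$ than under $(T,p)$, up to $o(1)$ in total. Consumers with $a<0$ yield at least $p/2-o(1)$ less. Thus $\Pi(T',r)<\Pi(T,p)$, and bullet 1 holds. ∎
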